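\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\title{A Short Proof of Bootstrap Consistency for Differentially Private Extrema of Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Fu, Xiang and Guo that their bias-corrected private bootstrap is consistent for the largest of several parameters in an exponential family. The sampling statistic and the bootstrap statistic are written as two values of one function. A single moment generating function then gives a normal limit along every parameter sequence tending to the truth, and also an almost sure rate for the private estimate. We can therefore fix the data and prove one ordinary limit theorem for both statistics. The proof uses no general bootstrap theorem, allows arbitrary ties and every tuning parameter $0<r<0.5$, and improves convergence in probability to almost sure convergence. We also treat the Gaussian, regression and partially private versions of the method.
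\end{abstract}

\section{Introduction}
A bootstrap confidence interval (CI) is justified by showing that the resampled estimation error has nearly the same distribution as the true one. For a smooth function of the parameters, the delta method usually does this.

The maximum of several parameters is not smooth at ties, and there the ordinary bootstrap misses the bias caused by picking the largest estimate. A typical example is the treatment effect in the best subgroup of a clinical trial. Such data are often confidential, so the estimates also carry noise added for differential privacy (DP).

\citet{fu} handle both difficulties with a privatized parametric bootstrap and a bias-correction term. Their main result, Theorem 2 of that paper, states that the corrected bootstrap distribution is consistent in the Kolmogorov distance.

In this paper, we prove that result from textbook facts on convergence in distribution. The whole argument takes about one page and is given in Appendix A.

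\subsection{Related Literature}
\textbf{Bootstrap for Extrema} The correction term is due to \citet{guohe}. Proofs in this line of work discard the non-maximal coordinates first for the estimate and then for its bootstrap version; see also \citet{guo22}. The reduction to the maximal coordinates in our Lemma 2 is the same idea. The corrected statistic is also a difference quotient of the maximum with step $n^{-r}$. It is thus an instance of the rescaled bootstrap of \citet{dumbgen} and the numerical delta method of \citet{hongli}, and it fits the framework of \citet{fang}. These general results take bootstrap consistency for the parameter vector as a hypothesis.

\textbf{Private Parametric Bootstrap} \citet{ferrando} prove that hypothesis for noisy sufficient statistics. They study the perturbed likelihood under local parameters $\theta+h_n/\sqrt n$, and pass to the estimated parameter by a theorem based on \citet{beran97}. \citet{wang} use the same criterion for indirect estimates. \citet{asiaee} obtain asymptotic normality at a fixed parameter by inverting the mean map, a device we also use.

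\textbf{Deterministic Sequences} Checking a bootstrap along deterministic sequences and then inserting a sample path of the estimate is a classical method; see \citet{bickel} and \citet{beran84}. So is proving a central limit theorem by moment generating functions.

\textbf{Summary} The shortest proof we can assemble from earlier work has four layers: (i) a local limit theorem for the private estimate; (ii) a theorem transferring it to the bootstrap; (iii) a directional delta method for the sampling statistic; and (iv) a conditional limit theorem for the bootstrap statistic with its random correction. We compare with this route, because \citet{fu} defer their own proof to an appendix that was not in the text available to us.

\subsection{Contribution}
The tools below are standard, and the simplification comes from how they are combined. We (1) replace layer (i) by one exact formula, which works along all sequences tending to the true parameter and not only local ones; (2) read an almost sure rate from the same formula, so that the data can be fixed and layer (ii) disappears; (3) replace layers (iii) and (iv) by one short lemma with nonrandom centering; and (4) obtain almost sure consistency as a result.

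\section{Preliminaries}
\subsection{Extrema Parameter}
Let $\beta^0\in\mathbb R^k$ be the true value of the parameter of interest, with $k$ fixed. The target is $\beta_{\max}=\max_j\beta^0_j$, and $H=\{j:\beta^0_j=\beta_{\max}\}$ is the set where it is attained. For $z,u\in\mathbb R^k$, put
\[
M(z)=\max_{1\le j\le k}z_j,\qquad M_H(z)=\max_{j\in H}z_j,\qquad \rho(z,u)=M(z+u)-M(u).
\]

\subsection{Differential Privacy}
The Laplace mechanism \citep{dwork} releases a sum of sensitivity $\triangle$ under budget $\varepsilon$ by adding independent $\mathrm{Lap}(b)$ noise to its entries, where $b=\triangle/\varepsilon$. We need only that $w\sim\mathrm{Lap}(b)$ satisfies
\[
Ee^{tw}=(1-b^2t^2)^{-1}\qquad\text{for } b|t|<1 .
\]
We allow $b=0$, which means no noise. The scales may be constant, or may depend on the sample size $n$ provided that $b=o(\sqrt n)$. As in \citet{fu}, the scales are taken as given and the observations follow the model without clipping.

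\subsection{Classical Limit Results}
We write $\Rightarrow$ for convergence in distribution. Besides Slutsky's lemma and the continuous mapping theorem, we use three facts.

\textbf{Fact 1} If $Ee^{t^TW_n}\to e^{t^T\Omega t/2}$ for every vector $t$, then $W_n\Rightarrow N(0,\Omega)$. This is the continuity theorem of \citet{curtiss} combined with the Cram\'er--Wold device.

\textbf{Fact 2} If real random variables converge in distribution to a limit with a continuous distribution function, then their distribution functions converge uniformly \citep[Lemma 2.11]{vdv}.

\textbf{Fact 3} If $E(e^{\xi_n}+e^{-\xi_n})\le C$ for all large $n$, then $\xi_n=O(\ln n)$ almost surely. Indeed, Markov's inequality gives $P(|\xi_n|>2\ln n)\le C/n^2$, and the Borel--Cantelli lemma applies.

\section{Differentially Private Confidence Interval for Extrema Parameter}
This section sets out the model and the procedure of \citet{fu}. We omit their superscript $priv$ from the privatized estimates.

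\subsection{Exponential Family Distribution}
The observations $x_1,\dots,x_n$ are independent with density
\[
p(x;\alpha)=h(x)e^{\alpha^TT(x)-A(\alpha)},\qquad\alpha\in\mathbb R^q .
\]
The natural parameter is a one-to-one function $\alpha=\mathbf f(\theta)$ of $\theta=(\beta,\gamma)\in\mathbb R^q$, where $\gamma$ is a nuisance parameter. The true values are $\theta^0$ and $\alpha^0=\mathbf f(\theta^0)$. The function $A$ is convex, and it is smooth on the interior of $\{A<\infty\}$ \citep[Chapters 1--2]{brown}. Since densities integrate to one,
\begin{equation}\label{eq:one}
\int e^{t^TT(x)}p(x;\alpha)\,dx=e^{A(\alpha+t)-A(\alpha)},
\end{equation}
where $dx$ is the dominating measure. The statement in \citet{fu} leaves its regularity conditions implicit. We use the usual ones for maximum likelihood.

\begin{assumption}
The map $\mathbf f$ is defined and continuously differentiable in a neighborhood of $\theta^0$, and $\alpha^0$ is interior to $\{A<\infty\}$. The Fisher information $\mathcal I=J^T\Omega J$ is nonsingular, where $J$ is the Jacobian of $\mathbf f$ at $\theta^0$ and $\Omega=\nabla^2A(\alpha^0)$.
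\end{assumption}

The mean map $m(\theta)=\nabla A(\mathbf f(\theta))$ then has the invertible Jacobian $\Omega J$ at $\theta^0$. By the inverse function theorem, it has a local inverse $g$ on a small open ball $U$ around $m(\theta^0)$. The Jacobian $\dot g$ is continuous and bounded on $U$, and equals $(\Omega J)^{-1}$ at the center.

For $s\in U$, the point $\mathbf f(g(s))$ is a nondegenerate critical point of the concave function $\alpha^Ts-A(\alpha)$, and hence its unique maximizer. So $g(s)$ is the maximum likelihood estimate (MLE) when the average sufficient statistic is $s$. Outside $U$, the estimate $g(s)$ may follow any measurable rule.

\subsection{Privatized Parametric Bootstrap CI}
\textbf{Privatized Point Estimate}: Let $w$ have independent entries $w_l\sim\mathrm{Lap}(b_l)$, independent of the data, and set
\[
s_n=\frac1n\Big(\sum_{i=1}^nT(x_i)+w\Big),\qquad \hat\theta=(\hat\beta,\hat\gamma)=g(s_n),\qquad\hat\beta_{\max}=M(\hat\beta).
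\]
We write $P_\theta$ for the joint law of the data and the noise at $\theta$, and $P=P_{\theta^0}$.

\textbf{Privatized Parametric Bootstrap}: Draw new data and new noise from $P^*=P_{\hat\theta}$, and compute $\hat\beta^*$ from them by the same rule. Any convention may be used when the fitted model is not a valid distribution. The proofs show that almost surely this happens for only finitely many $n$.

\textbf{Privatized Bias-Correction Term}: With $d_j=(1-n^{r-0.5})(\hat\beta_{\max}-\hat\beta_j)$, let $\hat\beta^*_{\max,modified}=\max_j(\hat\beta^*_j+d_j)$. The two statistics to be compared are
\[
R_n=\sqrt n(\hat\beta_{\max}-\beta_{\max}),\qquad R_n^*=\sqrt n(\hat\beta^*_{\max,modified}-\hat\beta_{\max}).
\]
The lower confidence limit of level $\tau\in(0,1)$ is $L=\hat\beta_{\max}-c_\tau/\sqrt n$, where $c_\tau$ is the $\tau$-quantile of $R_n^*$ under $P^*$.

\section{Application}
\citet{fu} adapt the procedure to two models. In both, $d_j$, $R_n$, $R_n^*$ and $L$ are defined from $\hat\beta$ and $\hat\beta^*$ as above. Matrix noise is symmetric, with independent Laplace entries on and above the diagonal.

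\subsection{Multivariate Gaussian Case}
Here $x_i\sim N(\beta^0,\Sigma)$ with $\Sigma$ positive definite. The estimates are
\[
\hat\beta=\frac1n\Big(\sum_i x_i+w_1\Big),\qquad
\hat\Sigma=\frac{n}{n-1}\Big\{\frac1n\Big(\sum_i x_ix_i^T+w_2\Big)-\hat\beta\hat\beta^T\Big\},
\]
and the bootstrap sample comes from $N(\hat\beta,\hat\Sigma)$. The only departure from Section 3 is the factor $n/(n-1)$.

\subsection{Linear Regression}
Let $y=X\beta^0+e$, where $e_1,e_2,\dots$ are independent $N(0,\sigma^2)$ with $\sigma^2>0$. The design is fixed, and we assume that $Q_n=X^TX/n$ tends to a positive definite matrix $Q$. The estimates are
\[
\hat\beta=(X^TX+w_1)^{-1}(X^Ty+w_2),\quad \hat S=Q_n+\frac{w_1}n,\quad\hat\sigma^2=\frac{\|y-X\hat\beta\|^2}{n-k}+w_3 .
\]
Since $w_3$ is added to an average, the scale condition of Section 2.2 applies to $nw_3$. The bootstrap, which goes back to \citet{ferrando}, draws $C^*\sim N(0,\hat\sigma^2\hat S)$ and new noise $w_1^*,w_2^*$, and sets
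\[
\hat\beta^*=(\hat S+w_1^*/n)^{-1}\big(\hat S\hat\beta+C^*/\sqrt n+w_2^*/n\big).
\]

\section{Partially Private Method}
\citet{fu} also give three versions that spend less privacy budget.

\textbf{General Case}: When $\hat\beta$ depends on only some entries of $T$, the other entries receive no noise.

\textbf{Gaussian Case}: When only some of the means are of interest, Section 4.1 is applied to the corresponding subvector of $x_i$.

\textbf{Regression Case}: In the model $y=X\beta^0+\tilde X\gamma^0+e$ with $X^T\tilde X=0$ and $\gamma^0$ of fixed dimension, the formulas of Section 4.2 are kept, except that $\hat\sigma^2$ uses the residual $y-X\hat\beta-\tilde X\hat\gamma$. Here $\hat\gamma$ is the least squares estimate.

\section{Bootstrap Theory}
The following statement contains Theorem 2 of \citet{fu}. It puts no restriction on ties among the coordinates of $\beta^0$.

\begin{theorem}
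Under Assumption 1, for every $0<r<0.5$,
\begin{align*}
\sup_{x\in\mathbb R}\big|&P^*\big(\sqrt n(\hat\beta^*_{\max,modified}-\hat\beta_{\max})\le x\big)\\
&-P\big(\sqrt n(\hat\beta_{\max}-\beta_{\max})\le x\big)\big|\to0
\end{align*}
as $n\to\infty$, almost surely and hence in probability under $P$.
\end{theorem}

The confidence limit therefore has the nominal level in the limit. This remains true when $r$ is tuned on a finite grid, for example by cross-validation.

\begin{corollary}
Under Assumption 1, $P(L\le\beta_{\max})\to\tau$ whenever $r$ is chosen, by any measurable rule, from a fixed finite subset of $(0,0.5)$.
\end{corollary}

The same argument handles the modified procedures.

\begin{corollary}
The conclusions of Theorem 1 and Corollary 1 hold for the procedures of Sections 4 and 5, with Assumption 1 in force for the general case of Section 5.
\end{corollary}

Appendix A proves the theorem, and Appendix B proves the corollaries.

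\section{Conclusion}
The corrected bootstrap statistic is the sampling statistic with $\sqrt n\beta^0$ replaced by $n^r\hat\beta$ and the data drawn at $\hat\theta$. One limit theorem covers both, and each bound on $r$ is used once. The bound $r>0$ removes the non-maximal coordinates, and the bound $r<0.5$ makes the estimated gaps between tied coordinates negligible. Like the original theorem, the result concerns a fixed parameter in a fixed dimension.

\appendix
\section{Proof of Theorem 1}
Let $V$ be the $\beta$-block of $\mathcal I^{-1}$, which is positive definite.

\begin{lemma}
(a) For any deterministic sequence $\theta^{(n)}=(\beta^{(n)},\gamma^{(n)})\to\theta^0$, we have $\sqrt n(\hat\beta-\beta^{(n)})\Rightarrow N(0,V)$ under $P_{\theta^{(n)}}$.

(b) Under $P$, $\hat\theta-\theta^0=O(n^{-1/2}\ln n)$ almost surely.
\end{lemma}

\begin{proof}
Put $\alpha^{(n)}=\mathbf f(\theta^{(n)})$ and $W_n=\sqrt n\{s_n-m(\theta^{(n)})\}$. For fixed $t\in\mathbb R^q$ and large $n$, Eq.~\eqref{eq:one} and independence give
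\begin{equation}\label{eq:mgf}
\begin{aligned}
\ln E_{\theta^{(n)}}e^{t^TW_n}
={}&n\Big\{A\Big(\alpha^{(n)}+\frac t{\sqrt n}\Big)-A(\alpha^{(n)})-\frac{t^T\nabla A(\alpha^{(n)})}{\sqrt n}\Big\}\\
&-\sum_{l=1}^q\ln\Big(1-\frac{b_l^2t_l^2}n\Big)\ \longrightarrow\ \frac12t^T\Omega t .
\end{aligned}
\end{equation}
Indeed, the sum tends to zero, and by Taylor's theorem the first term equals $\frac12t^T\nabla^2A(a_n)t$ for some $a_n\to\alpha^0$.

(a) By Fact 1, $W_n\Rightarrow N(0,\Omega)$. So with probability tending to one, $s_n$ and $m(\theta^{(n)})$ both lie in $U$, and
\[
\sqrt n(\hat\theta-\theta^{(n)})=\Big\{\int_0^1\dot g\big(m(\theta^{(n)})+uW_n/\sqrt n\big)\,du\Big\}W_n .
\]
The matrix in braces tends to $(\Omega J)^{-1}$ in probability. The limit is thus centered normal with covariance $(\Omega J)^{-1}\Omega(\Omega J)^{-T}=\mathcal I^{-1}$.

(b) Take $\theta^{(n)}=\theta^0$ in Eq.~\eqref{eq:mgf}, with $t$ equal to plus or minus a coordinate vector. Fact 3 gives $W_n=O(\ln n)$ almost surely. The claim follows because $g$ is Lipschitz on $U$.
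\end{proof}

\begin{lemma}
Let $Z_n\Rightarrow G$, where $G$ is a nondegenerate normal vector in $\mathbb R^k$. Let $\lambda_n\to\infty$ and $\beta^{(n)}$ be deterministic, with $v_n=\lambda_n(\beta^{(n)}-\beta^0)\to0$. Then the distribution function $F$ of $M_H(G)$ is continuous, and that of $\rho(Z_n,\lambda_n\beta^{(n)})$ converges to $F$ uniformly.
\end{lemma}

\begin{proof}
In a neighborhood of $\beta^0$ we have $M=M_H$. Both $\beta^{(n)}$ and $\beta^{(n)}+Z_n/\lambda_n$ tend to $\beta^0$ in probability. Hence, with probability tending to one,
\begin{align*}
\rho(Z_n,\lambda_n\beta^{(n)})&=\lambda_n\{M_H(\beta^{(n)}+Z_n/\lambda_n)-M_H(\beta^{(n)})\}\\
&=M_H(Z_n+v_n)-M_H(v_n),
\end{align*}
where the common value of $\lambda_n\beta^0_j$, $j\in H$, has cancelled. The last expression converges in distribution to $M_H(G)$. Since $\Pr(M_H(G)=x)\le\sum_{j\in H}\Pr(G_j=x)=0$ for every $x$, Fact 2 applies.
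\end{proof}

\begin{proof}[Proof of Theorem 1]
The definition of $d_j$ gives
\[
\sqrt n(\hat\beta_j^*+d_j-\hat\beta_{\max})=\sqrt n(\hat\beta^*_j-\hat\beta_j)+n^r\hat\beta_j-n^r\hat\beta_{\max}.
\]
Taking the maximum over $j$ shows that $R_n^*$ has the same form as $R_n$:
\begin{equation}\label{eq:same}
R_n=\rho\big(\sqrt n(\hat\beta-\beta^0),\sqrt n\beta^0\big),\qquad
R_n^*=\rho\big(\sqrt n(\hat\beta^*-\hat\beta),n^r\hat\beta\big).
\end{equation}
For $R_n$, apply Lemma 1(a) and Lemma 2 with $\theta^{(n)}=\theta^0$ and $\lambda_n=\sqrt n$, so that $v_n=0$.

For $R_n^*$, fix an outcome for which Lemma 1(b) holds, and let $\theta^{(n)}$ be the value of $\hat\theta$ at sample size $n$. This is a deterministic sequence tending to $\theta^0$, and $P^*=P_{\theta^{(n)}}$. Apply the same two lemmas with $\lambda_n=n^r$. Here $\lambda_n\to\infty$ because $r>0$, and $v_n=O(n^{r-1/2}\ln n)\to0$ because $r<0.5$.

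Both distribution functions thus converge uniformly to the same $F$, that of $M_H(G)$ with $G\sim N(0,V)$. The triangle inequality finishes the proof.
\end{proof}

\section{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary 1]
Let $\eta_n$ be the maximum of $\sup_x|P^*(R_n^*\le x)-F(x)|$ over the finitely many values of $r$. By Appendix A, $\eta_n\to0$ almost surely. Since $P^*(R_n^*<c_\tau)\le\tau\le P^*(R_n^*\le c_\tau)$ and $F$ is continuous, $|F(c_\tau)-\tau|\le\eta_n$. Also $F(R_n)$ converges in distribution to the uniform law on $(0,1)$. By Slutsky's lemma, the two outer events in
\[
\{F(R_n)<F(c_\tau)\}\subseteq\{R_n\le c_\tau\}\subseteq\{F(R_n)\le F(c_\tau)\}
\]
have probabilities tending to $\tau$. The middle event is $\{L\le\beta_{\max}\}$.
\end{proof}

\begin{proof}[Proof of Corollary 2]
Eq.~\eqref{eq:same}, Lemma 2 and the proof of Corollary 1 do not depend on the model. It is therefore enough to supply the two parts of Lemma 1 in each case.

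\textbf{Multivariate Gaussian Case.} Let $T(x)$ list $x$ and the upper triangle of $xx^T$. The map from $(\beta,\Sigma)$ to the natural parameter is a diffeomorphism between open sets. The covariance $\Omega$ of $T$ is nonsingular, because a nonconstant polynomial of a nondegenerate normal vector has positive variance. So Assumption 1 and Lemma 1 hold. The factor $n/(n-1)$ changes neither $\hat\beta$ nor the almost sure limit of $\hat\Sigma$. We may thus take $\theta^{(n)}=(\hat\beta,\hat\Sigma)$ in the proof of Theorem 1.

\textbf{Linear Regression.} For a triple $(\beta,\nu,S)$, let $C\sim N(0,\nu S)$ be independent of the noise, and consider
\begin{equation}\label{eq:reg}
(S+w_1/n)^{-1}\big\{C+(w_2-w_1\beta)/\sqrt n\big\}.
\end{equation}
By substitution, $\sqrt n(\hat\beta-\beta^0)$ equals this expression at $(\beta^0,\sigma^2,Q_n)$, with $C=X^Te/\sqrt n$. Under $P^*$, $\sqrt n(\hat\beta^*-\hat\beta)$ has its law at $(\hat\beta,\hat\sigma^2,\hat S)$. Along any deterministic triples tending to $(\beta^0,\sigma^2,Q)$, Slutsky's lemma shows that \eqref{eq:reg} converges in distribution to $N(0,\sigma^2Q^{-1})$. This replaces Lemma 1(a).

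By Fact 3, the entries of $X^Te/\sqrt n$, $w_1/\sqrt n$, $w_2/\sqrt n$ and $\sqrt n\,w_3$ are $O(\ln n)$ almost surely. Hence, almost surely, $\hat S\to Q$, $w_3\to0$ and, by \eqref{eq:reg}, $\hat\beta-\beta^0=O(n^{-1/2}\ln n)$. The residual $y-X\hat\beta$ then differs from $e$ by a vector of norm $\|X(\hat\beta-\beta^0)\|=O(\ln n)$. The strong law gives $\|e\|^2/n\to\sigma^2$, so $\hat\sigma^2\to\sigma^2$ almost surely. This replaces Lemma 1(b).

\textbf{Partially Private Cases.} The general case is Theorem 1 with some $b_l=0$. The Gaussian case is the one proved above, applied to a subvector. In the regression case, $X^T\tilde X=0$ leaves \eqref{eq:reg} unchanged. The residual gains the term $-\tilde X(\hat\gamma-\gamma^0)=-\Pi e$, where $\Pi$ is the orthogonal projection onto the column space of $\tilde X$. In an orthonormal basis of that space, $\Pi e$ has boundedly many coordinates, each $N(0,\sigma^2)$. Fact 3 gives $\|\Pi e\|=O(\ln n)$ almost surely, so again $\hat\sigma^2\to\sigma^2$.
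\end{proof}
\end{document}
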